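# Uniform Generation and Volume Approximation for Convex Bodies Swept by Polynomial Families of Affine Maps with Few Parameters

Claude

*Autonomous unpublished manuscript*

We consider the union of the images of a convex body under affine maps whose coefficients are polynomials in $k$ parameters, the parameters ranging over a compact semialgebraic set. For fixed $k$, and when every image is full-dimensional, we give an almost uniform generator and a relative volume estimator for this union. Both run in time polynomial in the dimensions, the degrees, the bit size and the inverse of the error. The body is known through a membership oracle, and the maps may lower the dimension.

Such a union can be far from every union of few convex sets, and its membership problem is NP-hard. The algorithms rest on a stability theorem: a polynomially small dilation of all the images barely changes the volume of their union.

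*Key Words:* constraint databases, polynomial constraints, swept volume, generator, estimator, projection

## 1. INTRODUCTION

In a constraint database, a query defines a geometric set whose symbolic description can be exponentially large in the dimension. Gross-Amblard and de Rougemont [11] proposed to sample this set instead of computing it. They call a relation *observable* if it has a polynomial-time almost uniform generator and a polynomial-time volume estimator. Starting from the theorem of Dyer, Frieze and Kannan [8], they treat finite unions and projections of convex sets, including convex sets defined by polynomial constraints.

A single quantified variable that occurs nonlinearly takes us outside this class. The standard example is the region visited by a moving object:
$$U=\{x:\ \exists\lambda\in\Lambda\ \ \exists y\in K,\ \ x=A(\lambda)y+b(\lambda)\}.$$
Here $K$ is a convex body, $\Lambda\subseteq\mathbb R^k$ is compact and semialgebraic, and $A,b$ are polynomial. We call $U$ a *sweep* when each $A(\lambda)$, $\lambda\in\Lambda$, is surjective. Finite unions and projections of convex bodies are sweeps. So is the set of states reachable by an invertible linear control system with uncertain parameters.

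Discretizing $\Lambda$ does not give a polynomial algorithm. If a square of side $2^{-L}$ moves along a fixed arc of a parabola, then $2^{\Omega(L)}$ convex subsets are needed to cover half of the swept region. It is not even clear that $K$ can be replaced by a close approximation. For every $\delta>0$, Besicovitch's construction (see [9]) gives families of triangles whose union grows by an arbitrarily large factor when each triangle is dilated by $1+\delta$.

We prove three results.

1. For every fixed number $k$ of parameters, sweeps are observable, with the error of the generator measured in total variation (Theorem 3.1). No condition is placed on the speed of the motion, on the overlaps, or on connectedness.
2. For fixed $k$, the Besicovitch phenomenon does not occur for sweeps, and the bound is polynomial in the dimension (Theorem 3.2).
3. Membership in a sweep is NP-hard, already in the plane with $k=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the intersection of such a sweep with a square has no relative volume estimator (Proposition 4.2).

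**Related work.** Finite unions are handled by the method of Karp and Luby [14]; see [2, 5, 11] for geometric versions. Polynomial-time samplers are also known for star-shaped bodies with a large kernel [6] and, from a warm start, for sets that satisfy isoperimetric and volume growth conditions [18]. A sweep need not belong to any of these classes. The algorithm of [16] for general semialgebraic sets has a complexity bound exponential in the dimension, and the solid modeling literature (for example [1]) concerns dimension three. Objects moving by affine maps were proposed as a database model by Chomicki and Revesz [7]. We know of no earlier polynomial-time approximation scheme for sweeps in variable dimension, even for $k=1$.

Several ideas are borrowed. Dividing by a multiplicity comes from [11, 14]. Lemma 3.1 is a coarse but algorithmic form of the analytic coverings of Friedland and Yomdin [10] and of Binyamini and Novikov [4]. Lemma 3.5 is a version of Yomdin's quantitative Sard theorem [19] with constants polynomial in the dimension. In fixed dimension, Katz and Rogers [15] showed that bounded algebraic complexity limits Besicovitch compression. The hardness proof uses a construction of Matsui [17].

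**Organization.** Section 2 gives the definitions and the classical results we use. Section 3 proves the two theorems. Section 4 contains applications and the hardness result.

## 2. NOTATIONS AND DEFINITIONS

**Geometry.** We write $B$ for the Euclidean unit ball and $|\cdot|$ for the Euclidean norm. A convex body is *well-bounded* if it is given with a rational ball inside it and a rational ball around it. A *weak membership oracle* answers correctly for all points farther from the boundary than a given tolerance.

The integer $k\ge1$ is fixed, and $I=[-1,1]^k$. All constants, and the exponents of all polynomial bounds, may depend on $k$.

**Sweeps.** Polynomials have rational coefficients and are written densely.

DEFINITION 2.1. A *sweep with $k$ parameters* is a set
$$U=\bigcup_{\lambda\in\Lambda}\big(A(\lambda)K+b(\lambda)\big)\subseteq\mathbb R^d,$$
where:

1. $K\subseteq\mathbb R^N$ is a well-bounded convex body with a membership oracle;
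2. $\Lambda\subseteq I$ is a nonempty compact set, defined by a Boolean combination of polynomial constraints;
3. $A$ is a $d\times N$ matrix and $b$ is a vector of polynomials in $\lambda$, and $A(\lambda)$ has rank $d$ for every $\lambda\in\Lambda$.

The *size* of the sweep is the bit length of these data.

**Generators and estimators.**

DEFINITION 2.2. A class of sets is *observable* if there are randomized algorithms which, given a set $U$ of the class and $0<\varepsilon,\rho<1$, do the following in time polynomial in the size of $U$, $1/\varepsilon$ and $\ln(1/\rho)$.

1. The *estimator* approximates $\operatorname{vol}U$ with ratio $1+\varepsilon$, with probability at least $1-\rho$.
2. The *generator* computes a step $\omega$ such that $\omega^d\,\#(U\cap\omega\mathbb Z^d)$ approximates $\operatorname{vol}U$ with ratio $1+\varepsilon$. Its output is within total variation distance $\varepsilon$ of a uniform point of $U\cap\omega\mathbb Z^d$.

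This differs from [11] in two ways. We use total variation rather than pointwise ratios. Also, since a sweep can be exponentially thin, $\omega$ is only required to have polynomially many digits.

**Convex bodies.** We use the following classical results.

FACT 1 ([8, 12, 13]). *Let $K\subseteq\mathbb R^N$ be a well-bounded convex body with a weak membership oracle. In deterministic polynomial time one can find affine coordinates in which $B\subseteq K\subseteq RB$, with $R$ polynomial in $N$, and one can decide weak membership in any surjective rational linear image of $K$. In randomized polynomial time one can approximate $\operatorname{vol}K$ with ratio $1+\varepsilon$, and sample $K$ within total variation distance $\varepsilon$ of uniform.*

From now on $B\subseteq K\subseteq RB$, with $R$ polynomial in $N$. We put
$$U_t=\bigcup_{\lambda\in\Lambda}\big(A(\lambda)\,tK+b(\lambda)\big).$$

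**Polynomials in few variables.**

FACT 2 ([3]). *A family of real polynomials in a fixed number of variables has a sign-invariant cylindrical decomposition whose number of cells is polynomial in their number and degrees. For rational coefficients, it can be computed in polynomial time, with an algebraic point in each cell. In particular, quantifiers can be eliminated in polynomial time from formulas with a fixed total number of variables.*

The minimum of $\det(AA^{\mathsf T})$ on $\Lambda$ is positive, and can be computed by Fact 2. We can therefore compute in polynomial time a rational $r_0>0$ such that $A(\lambda)B\supseteq r_0B$ for all $\lambda\in\Lambda$.

We also use the area formula, Bézout's bound on the number of isolated solutions, and Markov's inequality: a polynomial $f$ of degree $m$ satisfies $\max|f'|\le m^2\max|f|$ on $[-1,1]$.

## 3. GENERATION AND VOLUME APPROXIMATION FOR SWEEPS

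Let $\sigma$ be the size of the sweep plus $\lceil1/\varepsilon\rceil$. By padding, we may suppose that $\sigma$ exceeds any given constant.

THEOREM 3.1. *For fixed $k$, the sweeps with $k$ parameters are observable. Moreover, there is a set $\widetilde U\subseteq U$, with $\operatorname{vol}\widetilde U\ge(1-\varepsilon)\operatorname{vol}U$, in which membership is decidable deterministically in time polynomial in $\sigma$ and the length of the point.*

THEOREM 3.2. *For fixed $k$ there is a constant $c$ such that every sweep with $k$ parameters, with $K$ normalized as above, satisfies*
$$\operatorname{vol}U_{1+\delta}\le(1+\varepsilon)\operatorname{vol}U_{1-\delta}\qquad\text{for }0\le\delta\le\sigma^{-c}.$$

We first replace $U$ by polynomially many images of almost convex sets under polynomial maps $\mathbb R^{d+k}\to\mathbb R^d$. These maps may stretch distances exponentially. We show that, outside a set of values of small volume, their *fibers* are nevertheless almost flat and parallel at an inverse polynomial scale. This gives Theorem 3.2. It also shows that most fibers meet the $d$-dimensional faces of a grid of inverse polynomial step, and the generator samples those faces.

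### 3.1. Charts for the parameters

Let $\mathbb D=\{u\in\mathbb C^k:\ |u_i|\le2\text{ for all }i\}$. A *chart* is a polynomial map $\psi:\mathbb C^k\to\mathbb C^k$ with rational coefficients. To *subdivide* it, we cut $I$ into $m^k$ equal cubes, with $m\ge4$, and replace $\psi$ by the maps $u\mapsto\psi(v+u/m)$, where $v$ runs over their centers. This preserves the union of the images of $I$.

The letter $T$ denotes a polynomially bounded integer, which may increase from line to line. Any polynomial computed in polynomial time is bounded by $2^T$ on $\mathbb D$.

Suppose that $f$ is holomorphic on $\mathbb D$ and $2^{-T}\le|f|\le2^T$. The real part of $\log f$ is $O(T)$, so the derivatives of $\log f$ are $O(T)$ on the polydisc of radius $3/2$. After a subdivision with $m=O(T)$ we thus have, in each new chart,
$$|f(u)-f(0)|\le|f(0)|/100\qquad(u\in\mathbb D).\tag{1}$$

LEMMA 3.1. *Given a nonzero polynomial $P$ in $k$ variables and a rational $0<\eta<1$, one can compute in polynomial time a list of charts such that:*

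1. *$|P\circ\psi|\ge2^{-T}$ on $\mathbb D$ for each chart $\psi$;*
2. *every point of $I$ is within sup-norm distance $\eta$ of some $\psi(I)$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $\lambda=(\lambda',\tau)$ and $u=(u',u_k)$. The polynomial $P$ divides a power of the squarefree part of $\tau P$, and the cofactor is bounded by $2^T$ on any chart that we compute. So we may assume that $P$ is squarefree, of degree $\nu\ge1$ in $\tau$.

Apply the induction hypothesis to the product of the leading coefficient and the discriminant of $P$ with respect to $\tau$. On a resulting chart $\psi'$, both factors have modulus between $2^{-T}$ and $2^T$. The roots $\xi_1(u'),\dots,\xi_\nu(u')$ of $P(\psi'(u'),\cdot)$ are therefore holomorphic on the polydisc, bounded by $2^T$, and at mutual distances at least $2^{-T}$. Subdivide so that all their differences satisfy (1).

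Let $\xi_{i^*}$ be the root that is conjugate to $\xi_i$ at real points. Put
$$\alpha_i=\tfrac12(\xi_i+\xi_{i^*}),\qquad m_{ij}=\max\big(|\xi_i(0)-\xi_j(0)|,\ |\xi_{i^*}(0)-\xi_j(0)|\big).$$
By (1), $\alpha_i-\xi_j$ stays within $m_{ij}/100$ of its value at $0$.

Consider the triples $(i,r,a)$ in which $r$ is a power of two in $[\eta/(80\nu),2^T]$ and $a\in r\mathbb Z$ satisfies $|a|\le21r$. Keep a triple if it passes the test
$$|\alpha_i(0)+a-\xi_j(0)|\ge4r+m_{ij}/10\quad\text{for all }j,\tag{2}$$
evaluated with error at most $r/2$. For each triple kept, output the chart
$$\psi(u)=\big(\psi'(u'),\ \tilde\alpha_i(u')+a+ru_k\big),$$
where $\tilde\alpha_i$ is a rational polynomial within $\min(r,\eta)/2$ of $\alpha_i$ on the polydisc.

Such a polynomial can be computed. After the subdivision, $\alpha_i$ is holomorphic and bounded by $2^T$ on the polydisc of radius $4$, so a Taylor polynomial of polynomial degree suffices. The Taylor coefficients of the roots are obtained by Newton iteration over $\mathbb Q[X]/(P(\psi'(0),X))$, followed by numerical evaluation. All divisions are by $\partial_\tau P(\psi'(0),X)$, and a coefficient of order $l\geq 1$ has at most its $(2l-1)$-th power as denominator, so the bit lengths are polynomial.

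On $\mathbb D$, the last coordinate of $\psi$ is at distance at least $4r-r/2-2r-r/2=r$ from each root. This proves the first property.

For the second, let $(\lambda',\tau_0)\in I$. Choose a chart $\psi'$ and a real point $u'$ of its cube with $\psi'(u')$ within $\eta$ of $\lambda'$. Choose a real $\tau$ within $\eta/2$ of $\tau_0$ such that all the distances $\Delta_j=|\tau-\xi_j(u')|$ are at least $\eta/(4\nu)$. Let $\Delta_i$ be the smallest one. Since $\Delta_{i^*}=\Delta_i$, the triangle inequality and (1) give $m_{ij}\le2.1\,\Delta_j$.

Take $r\in(\Delta_i/20,\Delta_i/10]$, and take $a\in r\mathbb Z$ within $r$ of $\tau-\alpha_i(u')$. Then $|a|\le\Delta_i+r\le21r$. The left side of (2) is at least $\Delta_j-r-m_{ij}/100\ge0.87\Delta_j$, and the right side is at most $0.61\Delta_j$. So the triple is kept. For a suitable $u_k\in[-1,1]$, the last coordinate of $\psi(u)$ is within $\eta/2$ of $\tau$. ■

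### 3.2. Reduction to patches

Put $n=d+k$, and write points of $\mathbb R^n$ as $p=(z,u)$, with $z\in\mathbb R^d$ and $u\in\mathbb R^k$.

DEFINITION 3.1. A *patch of order* $s\ge n$ is a triple $(\Phi,C,D)$ such that:

1. $\Phi(z,u)=G(u)z+g(u)$, where $G$ and $g$ are polynomial of degree at most $s$, and the $d\times d$ matrix $G(u)$ is invertible for $u\in I$;
2. $C\subseteq\mathbb R^d$ is a convex body with $\frac12B\subseteq C\subseteq sB$;
3. $D$ is compact, is star-shaped with respect to every point of $\frac18B$, and satisfies $\big((1-\frac1{2d})C\big)\times I\subseteq D\subseteq C\times I$.

The star-shape condition gives
$$tD+\tfrac{t'}8B\subseteq(t+t')D\qquad(t,t'\ge0).\tag{3}$$

LEMMA 3.2. *Given a sweep and a rational $\delta\in[2^{3-\sigma},1/3]$, one can compute in polynomial time patches $(\Phi_j,C_j,D_j)$ such that*
$$U_{1+\delta/8}\subseteq\bigcup_j\Phi_j(D_j),\qquad\bigcup_j\Phi_j\big((1-\delta)D_j\big)\subseteq U_{1-\delta/8}.\tag{4}$$
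*Their number and their common order are bounded by a polynomial in $\sigma$, independently of $\delta$. The bodies $C_j$, and the slices of $D_j$ at rational $u\in I$, are explicit linear images of $K$.*

*Proof.* *Charts.* The maps $A,b$ are $2^T$-Lipschitz on $2I$. Using $r_0$, we can compute $\eta\ge2^{-T}$ with the following property. If $\lambda\in\Lambda$, $\|\lambda'-\lambda\|_\infty\le\eta$ and $0\le t\le2$, then
$$A(\lambda')\,tK+b(\lambda')\subseteq A(\lambda)(t+2^{-\sigma})K+b(\lambda),\tag{5}$$
and the same holds with $\lambda$ and $\lambda'$ exchanged.

Compute a quantifier-free formula for the closed sup-norm $\eta$-neighborhood $\Lambda^\eta$ of $\Lambda$. Apply Lemma 3.1 to the product of its nonzero polynomials and of $\Gamma=\det(AA^{\mathsf T})$. These polynomials have constant signs on each $\psi(I)$, so $\psi(I)$ is contained in $\Lambda^\eta$ or disjoint from it. We keep the charts of the first kind. Every point of $\Lambda$ is within $\eta$ of one of them. Subdivide so that $\Gamma\circ\psi$ satisfies (1), and write $A(u),b(u)$ for $A(\psi(u)),b(\psi(u))$.

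*Making the matrix square.* Let $\Pi(u)=A^{\mathsf T}(AA^{\mathsf T})^{-1}A$ be the orthogonal projector on the row space of $A(u)$. Its entries are bounded by $1$ on $I$, and each is a polynomial divided by the almost constant polynomial $\Gamma\circ\psi$. By Markov's inequality, $\Pi$ has a polynomially bounded Lipschitz constant. Put $\beta=1/(32dR)$, and subdivide again so that
$$\|\Pi(u)-\Pi(u')\|\le\tfrac{\beta}{36}\|u-u'\|_\infty\qquad(u,u'\in I).$$

Let $E$ be a rational matrix whose columns form an orthogonal basis of the row space of $A(0)$ and have lengths in $[1,2]$. The eigenvalues of $E^{\mathsf T}\Pi(u)E$ are at least $1/2$ on $I$. Define
$$G=AE,\qquad g=b,\qquad M=(E^{\mathsf T}\Pi E)^{-1}E^{\mathsf T}\Pi .$$
The columns of $\Pi E$ span the range of $\Pi$, so $\Pi EM=\Pi$. Since $A=A\Pi$, we get $GM=A$, and $G$ is invertible. The formula for $M$ gives $\|M(u)-M(u')\|\le\beta\|u-u'\|_\infty$. The singular values of $M(0)$ lie in $[\frac12,1]$, so $M(u)B\supseteq\frac14B$ on $I$. With $K'=(1+\delta/4)K\subseteq2RB$, put
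$$D=\{(M(u)y,u):\ y\in K',\ u\in I\},\qquad C=(1+\tfrac1{4d})M(0)K'.$$

*The patch conditions.* Each of $M(u)K'$ and $M(0)K'$ lies in the other dilated by $1+8\beta R=1+\frac1{4d}$. This gives the two inclusions in condition 3. Also $\frac12B\subseteq C\subseteq3RB$.

To check the star shape, let $y\in K'$, $u\in I$, $|(e,e')|\le\frac18$ and $t\in[0,1]$. Put $u'=(1-t)u+te'$. The vector $(1-t)M(u)y+te$ differs from $(1-t)M(u')y$ by at most $t(4\beta R+\frac18)\le t/4$. It therefore lies in $M(u')\big((1-t)y+tB\big)\subseteq M(u')K'$.

*The inclusions* (4). We have $\Phi(D)=\bigcup_{u\in I}(A(u)K'+b(u))$, so the first inclusion follows from (5). For the second, put $u'=(1-\delta)u$. The vector $(1-\delta)M(u)y$ is within $2\beta R\delta\le\delta/16$ of $(1-\delta)M(u')y$. Hence it lies in $M(u')(1-\delta/2)K$, and (5) applies again. ■

### 3.3. The fibers of a patch

Fix a patch of order $s$. We write $a\lesssim b$ when $a\le s^cb$ for a constant $c$ that depends only on $k$.

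For a $k$-element set $S\subseteq\{1,\dots,n\}$, let $p_S$ be the corresponding coordinates of $p$. Let $J_S(p)$ be the determinant of the Jacobian matrix $\Phi'(p)$ with the columns of $S$ deleted. It has total degree at most $s^2$. Only $k$ columns of $\Phi'$ depend on $z$, so *its degree in $z$ is at most $k$*. Put
$$J(p)=\max_S|J_S(p)|,\qquad J^*=\max_{[-s,s]^d\times I}J>0,\qquad W=J^*\operatorname{vol}C.$$
Iterating Markov's inequality bounds the derivatives of order $l$ of $J_S$ by $s^{4l}J^*$ on the box $[-s,s]^d\times I$. By Taylor's formula, within $\ell_1$-distance $s^{-4}$ of this box,
$$|J_S|\le3J^*,\qquad|\partial_iJ_S|\le3s^4J^*.\tag{6}$$

LEMMA 3.3. *For all $x$, $S$ and $a\in\mathbb R^S$, at most $s^{2k}$ points $p\in\mathbb R^d\times I$ satisfy $\Phi(p)=x$, $p_S=a$ and $J_S(p)\ne0$.*

*Proof.* Substitute $z=G(u)^{-1}(x-g(u))$ and clear denominators. The condition $p_S=a$ becomes $k$ equations in $u$, of degree at most $s^2$. When $J_S(p)\ne0$, the solution is isolated among the complex solutions. Bézout's bound applies. ■

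LEMMA 3.4. $W\lesssim\operatorname{vol}\Phi(D)$.

*Proof.* Let $C'=(1-\frac1{2d})C$. It contains $\frac14B$ and has at least half the volume of $C$.

Let $f$ be a polynomial of degree at most $k$ on $\mathbb R^d$, and let $z_0$ maximize $|f|$ on $C'$. For each $z$, the polynomial $t\mapsto f((1-t)z+tz_0)$ has degree at most $k$. Its modulus at $t=1$ is thus $\lesssim$ its mean modulus on $[0,\frac1{2d}]$. For $t$ in this interval and $z$ uniform in $C'$, the point $(1-t)z+tz_0$ has density at most $2$ with respect to the uniform law on $C'$. So $\max_{C'}|f|\lesssim\operatorname{mean}_{C'}|f|$. Extrapolating along lines through the origin, we obtain
$$\max_{[-s,s]^d}|f|\lesssim\operatorname{mean}_{C'}|f|.$$

Let $|J_S(z^*,u^*)|=J^*$, with $(z^*,u^*)$ in the box. By (6), $|J_S(z^*,u)|\ge J^*/2$ on a subset of $I$ of measure $\gtrsim1$. Applying the last inequality for these $u$ gives $\int_{C'\times I}|J_S|\gtrsim W$.

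The map $p\mapsto(\Phi(p),p_S)$ has Jacobian $\pm J_S$. By the area formula and Lemma 3.3, the same integral is at most $s^{2k}(2s)^k\operatorname{vol}\Phi(D)$. ■

For $0<\theta<1$, the set of *near-critical values* is
$$Y_\theta=\Phi\big(\{p\in C\times I:\ J(p)\le\theta J^*\}\big).$$

LEMMA 3.5. $\operatorname{vol}Y_\theta\lesssim\theta W$.

*Proof.* Cover $C$ by the closed grid cubes $Q$ of side $h=1/(2d^2)$ that meet it. They lie in $(1+\frac1d)C$, so their total volume is at most $3\operatorname{vol}C$. It suffices to prove that $\operatorname{vol}\Phi(Z)\lesssim\theta J^*h^d$, where
$$Z=\{p\in Q\times I:\ J(p)\le\theta J^*\}.$$

The set $Z$ is compact and semialgebraic, and a point of a fiber of $\Phi|_Z$ is determined by its coordinate $u$. Let $\Sigma$ consist of the point with lexicographically least $u$ in each fiber. Then $\Sigma$ is semialgebraic, and $\Phi$ maps it bijectively onto $\Phi(Z)$. Hence $\dim\Sigma\le d$. Expanding the pull-back of the volume form on the $d$-dimensional strata of $\Sigma$, we get
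$$\operatorname{vol}\Phi(Z)\le\sum_S\int_\Sigma|J_S|\,|dp_{S^c}|\le\theta J^*\sum_S\int_{\mathbb R^d}\#\{p\in\Sigma:\ p_{S^c}=a\}\,da .$$

For almost every $a$, the set counted on the right is finite. It is defined by the formula
$$p\in Z\ \wedge\ \forall u'\in I\ \Big(u'<_{\rm lex}u\ \Rightarrow\ \big(G(u')^{-1}(\Phi(p)-g(u')),\,u'\big)\notin Z\Big).$$
Once $p_{S^c}=a$ is fixed, only $2k$ variables remain. After clearing denominators, the number and the degrees of the polynomials are $\lesssim1$. By Fact 2, the set has $\lesssim1$ points whenever it is finite.

Finally, $a$ ranges over a projection of $Q\times I$, of volume at most $2^kh^{d-k}\lesssim h^d$, and there are $\binom nk\lesssim1$ sets $S$. ■

**Sliding along a fiber.** Where $J_S\ne0$, and for $v\in\mathbb R^S$, let $X_v(p)$ be the unique vector in the kernel of $\Phi'(p)$ whose $S$-coordinates are $v$. It is linear in $v$. By Cramer's rule, the coefficients of its other coordinates are quotients $\pm J_{S'}/J_S$.

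Put $H=s^{c}\theta^{-2}$, with $c$ a large constant. In particular $H\ge\max(100,n)$, and $C\times I\subseteq HB$. Suppose that $p_0\in C\times I$ and $|J_S(p_0)|\ge\theta J^*$. By (6), on the ball of radius $1/H$ around $p_0$ we have $|J_S|\ge\theta J^*/2$ and
$$|X_v(p)|\le H|v|,\qquad|X_v(p)-X_v(p')|\le H|v|\,|p-p'|.\tag{7}$$
Let $\varphi_v$ be the time-one flow of $X_v$. It preserves $\Phi$ and adds $v$ to the $S$-coordinates.

The grid $h\mathbb Z^n$ cuts $\mathbb R^n$ into half-open cubes. The *$S$-face* of such a cube is the $d$-dimensional set of its points $q$ with $q_S\in h\mathbb Z^S$. Let $h\le H^{-6}$, and let $p\in C\times I$ satisfy $|J_S(p)|\ge\theta J^*$. Choose $v$ so that $p_S+v$ is $p_S$ rounded down to the grid. We say that $p$ *slides* to $q=\varphi_v(p)$. The point $q$ lies on an $S$-face, and
$$|v|\le Hh,\qquad|q-p|\le H^2h,\qquad\Phi(q)=\Phi(p),\qquad J_S(q)\ne0.\tag{8}$$

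### 3.4. Stability of the volume

PROPOSITION 3.1. *If $0<\delta\le\theta^{12k+21}$, then $\operatorname{vol}\big(\Phi(D)\setminus\Phi((1-\delta)D)\big)\lesssim\theta W$.*

The idea is to represent the lost values by points on grid faces. In each face there is a direction that pushes the fibers into the interior of $D$. The representatives therefore have many disjoint translates in that direction.

*Proof.* Take $h=H^{-6}$. For an $S$-face $F$, let $\mathcal A_F$ be the Borel set of points $q\in F$ such that

- some $p\in D$ with $|J_S(p)|\ge\theta J^*$ slides to $q$, and
- $\Phi(q)\notin\Phi((1-\delta)D)$.

The set to be measured is covered by $Y_\theta$ and the sets $\Phi(\mathcal A_F)$.

Fix $F$ with $\mathcal A_F\ne\emptyset$, and let $p_0$ be one of the points $p$ above. By (8), all the others are within $3H^2h$ of $p_0$. Put
$$v_0=(p_0)_S,\qquad w=X_{v_0}(p_0)-p_0,\qquad t_0=h/H^4.$$
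The vector $w$ is parallel to $F$, and $|w|\le2H^2$. We claim that
$$q\in\mathcal A_F\ \text{ and }\ 2\delta\le t\le t_0\quad\Longrightarrow\quad q+tw\notin\mathcal A_F.\tag{9}$$

Write $q=\varphi_v(p)$, and define
$$p_1=\varphi_{-v}(q+tw),\qquad p_2=\varphi_{-tv_0}(p_1).$$
By (7), all the trajectories involved stay within $6H^2h<1/H$ of $p_0$. Compare the trajectories of $X_{-v}$ that start at $q$ and at $q+tw$. Gronwall's inequality gives
$$|p_1-p-tw|\le(e^{H|v|}-1)\,|tw|\le4H^4ht.$$
The trajectory from $p_1$ to $p_2$ then stays within $4H^2h$ of $p_0$, so
$$|p_2-p_1+tX_{v_0}(p_0)|\le H\cdot tH\cdot4H^2h=4H^4ht.$$
Adding these estimates, $p_2$ is within $8H^4ht$ of $p-tp_0$. Hence
$$|p_2-(1-t)p|\le(8H^4h+3H^2h)\,t\le t/16.$$
By (3), $p_2\in(1-t/2)D\subseteq(1-\delta)D$. Since $\Phi(q+tw)=\Phi(p_2)$, this proves (9).

By (9), the translates $\mathcal A_F+2\delta iw$, for integers $0\le i\le t_0/(2\delta)$, are pairwise disjoint. As $t_0|w|\le h/(2n)$, they lie in a $d$-dimensional cube of side $(1+\frac1n)h$. So the $d$-volume of $\mathcal A_F$ is at most $6h^d\delta/t_0$. By (6),
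$$\operatorname{vol}\Phi(\mathcal A_F)\le18J^*h^d\delta/t_0 .$$

If $\mathcal A_F\neq\emptyset$, the grid cube of $F$ is within $2H^2h$ of $C\times I$, hence inside $(1+\frac1n)(C\times I)$. There are thus $\lesssim h^{-n}\operatorname{vol}C$ such faces. Their total contribution is
$$\lesssim Wh^{-k}\delta/t_0=W\delta H^{6k+10}\lesssim W\delta\,\theta^{-12k-20}\le\theta W.$$
Lemma 3.5 bounds the contribution of $Y_\theta$. ■

We now fix the parameters. Let $\theta=\sigma^{-c}$, with $c$ a large integer constant, and let $\delta=\theta^{12k+21}/3$. Take the patches of Lemma 3.2, and put $U^+=\bigcup_j\Phi_j(D_j)$. Their number and order do not depend on $c$. By Lemma 3.4,
$$\sum_jW_j\le\sigma^{c_0}\operatorname{vol}U^+,\tag{10}$$
with $c_0$ independent of $c$. Define the exceptional set
$$\mathcal E=\bigcup_j\Big(Y_{\theta,j}\ \cup\ \big(\Phi_j(D_j)\setminus\Phi_j((1-3\delta)D_j)\big)\Big).$$
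For $c$ large enough, Lemma 3.5, Proposition 3.1 and (10) give
$$\operatorname{vol}\mathcal E\le\tfrac\varepsilon2\operatorname{vol}U^+.\tag{11}$$

*Proof of Theorem 3.2.* By (4), $U_{1+\delta/8}\subseteq U^+$ and $U^+\setminus\mathcal E\subseteq U_{1-\delta/8}$. So (11) gives $\operatorname{vol}U_{1+\delta/8}\le(1+\varepsilon)\operatorname{vol}U_{1-\delta/8}$. The number $\delta/8$ is an inverse polynomial in $\sigma$, and $U_t$ increases with $t$. ■

### 3.5. The generator

Let $\gamma=\delta H^{-6}$, which is also an inverse polynomial in $\sigma$. We replace each $D_j$ by a union $V_j$ of cubes of the grid $\gamma\mathbb Z^n$. To test a cube, divide its lowest corner by $1-\frac32\delta$ and call the result $(z,u)$. Accept the cube if $u\in I$ and if the deterministic weak oracle of Fact 1, with tolerance $\gamma$, reports that $z$ is in the slice of $D_j$ at $u$. Since $(\sqrt n+1)\gamma\le\delta/32$, property (3) gives
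$$(1-2\delta)D_j\subseteq V_j\subseteq(1-\delta)D_j.\tag{12}$$

The *multiplicity* $m(x)$ of a point $x\in\mathbb R^d$ is the number of triples $(j,S,q)$ such that
$$q\in V_j,\qquad q_S\in\gamma\mathbb Z^S,\qquad\Phi_j(q)=x,\qquad J_S(q)\ne0,$$
where $J_S$ refers to $\Phi_j$. We define $\widetilde U=\{x:\ m(x)\ge1\}$.

We also need numbers $\hat J_j$ with $J_j^*\le\hat J_j\lesssim J_j^*$. Evaluate $J$ at the points $(z,u)$ where $z\in\mathbb N^d$ has coordinate sum at most $k$ and $u$ lies on a grid of step $1/(2ks^4)$ in $I$. By Newton interpolation in $z$ and Markov's inequality in $u$, the largest value is $\gtrsim J_j^*$. Multiplying it by a fixed power of $s$ gives $\hat J_j$. Put $\mu_j=\hat J_j\operatorname{vol}C_j$ and $\mu=\sum_j\mu_j$.

ALGORITHM 1 (ONE TRIAL).

1. Choose $j$ with probability $\mu_j/\mu$, and choose a $k$-element set $S$ uniformly.
2. Draw $p$ uniformly from $C_j\times I$. Fail if $p\notin V_j$.
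3. Round the $S$-coordinates of $p$ down to multiples of $\gamma$. Call the result $q$, and put $x=\Phi_j(q)$.
4. Fail if $J_S(q)=0$. Otherwise return $x$ with probability $|J_S(q)|/(\hat J_j\,m(x))$, and fail with the remaining probability.

*Proof of Theorem 3.1.* It suffices to obtain errors $O(\varepsilon)$.

*The set $\widetilde U$.* By (12) and (4), $\widetilde U\subseteq U$. Conversely, let $x\in U^+\setminus\mathcal E$. Then $x=\Phi_j(p)$ for some $p\in(1-3\delta)D_j$, and $|J_S(p)|\ge\theta J_j^*$ for some $S$. Slide $p$ to the grid of step $\gamma$. By (8) it moves by at most $\delta/8$, so by (3) and (12) it arrives in $V_j$. Thus $m(x)\ge1$. We have shown that
$$U^+\setminus\mathcal E\subseteq\widetilde U\subseteq U\subseteq U^+,$$
and (11) gives $\operatorname{vol}\widetilde U\ge(1-\varepsilon/2)\operatorname{vol}U^+$.

*Computing the multiplicity.* There are polynomially many choices of $j$, $S$ and $q_S\in\gamma\mathbb Z^S\cap[-s,s]^S$. For rational $x$, each choice gives the system in $k$ variables of Lemma 3.3. By Fact 2 we can list its solutions and locate the grid cube of each one exactly. We then test these cubes. So $m(x)$, and with it membership in $\widetilde U$, is computable in polynomial time.

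*The distribution.* Suppose first that the trial is carried out exactly. For given $j$ and $S$, the point $q$ is produced on the $S$-faces of $V_j$ with $d$-dimensional density
$$\frac{\mu_j}{\mu}\cdot\frac1{\binom nk}\cdot\frac{\gamma^k}{2^k\operatorname{vol}C_j}=\kappa\hat J_j,\qquad\text{where }\kappa=\frac{\gamma^k}{2^k\binom nk\mu}.$$
After step 4 this density is $\kappa|J_S(q)|/m(x)$. By the area formula, each triple counted by $m(x)$ contributes $\kappa/m(x)$ to the density of the output at $x$. The output thus has constant density $\kappa$ on $\widetilde U$.

The trial succeeds with probability $\kappa\operatorname{vol}\widetilde U$, which is at least an inverse polynomial by (10). Among polynomially many trials, the first success is uniform in $\widetilde U$. The frequency of success, divided by $\kappa$, estimates $\operatorname{vol}\widetilde U$ with ratio $1+\varepsilon$ and constant confidence. The median of $O(\ln(2/\rho))$ such estimates has failure probability at most $\rho$.

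*Finite precision.* We estimate each $\operatorname{vol}C_j$ by Fact 1, which changes the densities above by factors $1+O(\varepsilon)$. Step 2 is needed only to select a cube, and Fact 1 does this with any inverse polynomial error. The point $q$ is then uniform in the $S$-face of this cube, and we draw $L$ binary digits of each of its $d$ free coordinates.

This truncation rarely affects step 4. Let $x(\tau)$ be a polynomial curve of degree at most $s+1$. For each $j$, substitute $z=G_j(u)^{-1}(x(\tau)-g_j(u))$ in the minors $J_S$ and in the equations of the grid hyperplanes that meet $[-s,s]^n$. Together with $\det G_j$ and the $u_i\pm1$, this gives polynomially many polynomials of polynomial degree in $(\tau,u)$. A cylindrical decomposition over the $\tau$-axis shows that $m(x(\tau))$ is constant on each of polynomially many intervals and points.

Now truncate the coordinates of $q$ one at a time. The multiplicity changes with probability at most $\sigma^{O(1)}2^{-L}$. By (6), the ratio $|J_S(q)|/\hat J_j$ changes by at most a quantity of the same form. For polynomial $L$, the finite algorithm can therefore be coupled with the exact one so that all their decisions agree, except with probability $\varepsilon$.

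*The output grid.* Round the output down to $\omega\mathbb Z^d$, where $\omega=\delta r_0/(8d)$. Every cell of this grid that meets $U_{1-\delta/8}$ lies in $U$, and every cell that meets $U$ lies in $U_{1+\delta/8}$. By the proof of Theorem 3.2, the grid count approximates $\operatorname{vol}U$, and a rounded uniform point of $U$ is within $O(\varepsilon)$ of uniform on $U\cap\omega\mathbb Z^d$. Take $L$ so large that truncation moves $x$ by at most $\varepsilon\omega/d$. It then changes the rounded point with probability $O(\varepsilon)$. ■

## 4. APPLICATIONS

We describe the queries that preserve sweeps, give two families of examples, and show why intersections are excluded.

### 4.1. Queries on sweeps

PROPOSITION 4.1. *Sweeps are closed under the following operations, and the resulting sweep is computable in polynomial time:*

1. *projection, with the same number of parameters;*
2. *the union of any number of sweeps with $k$ parameters, using $k+1$ parameters;*
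3. *the Cartesian product and the Minkowski sum of two sweeps, the numbers of parameters being added.*

*Proof.* For a projection, delete rows of $A$ and $b$. For the union of $l$ sweeps, take $K=\prod_iK_i$ and $\Lambda=\bigcup_i\Lambda_i\times\{i/l\}$. Lagrange interpolation in the last parameter gives a map which, at the value $i/l$, applies the $i$-th map to the $i$-th factor. For a product or a sum, take $K_1\times K_2$ and $\Lambda_1\times\Lambda_2$. The rank condition is preserved in each case. ■

COROLLARY 4.1. *For fixed $k$, let $Q$ be obtained from sweeps $U^1,\dots,U^l\subseteq\mathbb R^d$ with $k$ parameters by unions, intersections and differences. Then $\operatorname{vol}Q$ can be estimated in randomized polynomial time, with additive error $\varepsilon\operatorname{vol}\bigcup_iU^i$.*

*Proof.* Replace each $U^i$ by the set $\widetilde U^i$ of Theorem 3.1, with accuracy $\varepsilon/(2l)$. Estimate the volume of $\bigcup_iU^i$ and sample it. Move each sample to a random point of its grid cell, and test it against the sets $\widetilde U^i$. As in the proof of Theorem 3.1, polynomially many random digits suffice. ■

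### 4.2. Moving objects and uncertain systems

COROLLARY 4.2. *Fix $k$, and let $\Lambda$ be as in Definition 2.1. The following sets are observable.*

1. *The set $\bigcup_{\lambda\in\Lambda}\operatorname{conv}\{v_0(\lambda),\dots,v_N(\lambda)\}$, where the $v_i$ are polynomial and each hull is full-dimensional.*
2. *The set of states $x_l$ reachable, for some $\lambda\in\Lambda$, by a system*
$$x_{i+1}=F(\lambda)x_i+F'(\lambda)e_i .$$
*Here $F,F'$ are polynomial matrices, $F$ is invertible on $\Lambda$, the horizon $l$ is written in unary, and $(x_0,e_0,\dots,e_{l-1})$ ranges over a well-bounded convex body with a membership oracle.*

*Proof.* In the first case, $K$ is the standard simplex, $b=v_0$, and the columns of $A$ are the $v_i-v_0$. In the second, $x_l=F^lx_0+\sum_iF^{l-1-i}F'e_i$, and the block $F^l$ has full rank. ■

Motions given by rational functions, such as rationally parametrized rotations, are also covered when their common denominator does not vanish on $\Lambda$. It suffices to add one parameter, constrained to be a small constant divided by that denominator.

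### 4.3. Membership and intersection

PROPOSITION 4.2. *Membership in a sweep is NP-hard, even when $d=2$, $k=1$, $K$ is an explicit polytope and $A$ is constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the area of the intersection of such a sweep with a square cannot be approximated with any finite ratio in randomized polynomial time.*

*Proof.* We adapt the construction of [17]. Take a 3-CNF formula in $l$ variables, with three distinct variables in each clause. Let $P$ be the polytope in the variables $y_i,y_{ij}\in[0,1]$, $i<j$, defined by the constraints $y_{ij}\ge y_i+y_j-1$ and by requiring that the literals ($y_i$ or $1-y_i$) of each clause sum to at least $1$. The point with all coordinates $1/2$ is interior to $P$. Define the linear forms
$$f_1=\sum_i8^{-i}y_i,\qquad f_2=\sum_i8^{-2i}y_i+2\sum_{i<j}8^{-i-j}y_{ij}.$$
On $P$ we have $y_iy_j-y_{ij}\le\min(y_i,1-y_i)\le2y_i(1-y_i)$. Therefore
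$$f_2-f_1^2\ge\tfrac37\sum_i8^{-2i}y_i(1-y_i).\tag{13}$$

Let $Q=[-\zeta,\zeta]^2$, where $\zeta=64^{-l}/100$. With $K=P\times Q$, consider the sweep
$$U=\big\{(f_1(y),f_2(y))+e-(\lambda,\lambda^2):\ (y,e)\in K,\ \lambda\in[0,1]\big\}.$$

If the formula has a satisfying assignment $y$, take $y_{ij}=y_iy_j$ and $\lambda=f_1(y)$. Then $f_2=\lambda^2$, so $Q\subseteq U$.

Conversely, if $U$ meets $Q$, some point of $P$ satisfies $f_2-f_1^2\le6\zeta$. By (13), $y_i(1-y_i)<2/9$ for all $i$, so no $y_i$ lies in $[\frac13,\frac23]$. Each clause has a literal of value at least $\frac13$, hence greater than $\frac23$. Rounding $y$ gives a satisfying assignment.

So $U$ contains $Q$ if the formula is satisfiable, and is disjoint from $Q$ otherwise. Both statements follow. ■

The set $U\cap Q$ is defined by an existential formula that is linear in all variables but one. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 3.1 does not extend to all formulas of this kind. It is essential that the parameters act on the body through a map.

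## 5. CONCLUSION

A convex body remains observable when it is swept by a polynomial family of surjective affine maps with a fixed number of parameters. This extends the union and projection theorems of [11] to continuous unions. Their volume can be approximated even though membership in them is NP-hard, because membership is easy outside a set of small relative volume.

The exponents of our algorithms grow with $k$, and we have not tried to optimize them. We have also not treated families of lower-dimensional images, whose union can still have positive volume. Theorem 3.1 applies to such a family after it is thickened by a cube of side $2^{-L}$, in time polynomial in $L$.

## REFERENCES

1. B. Adsul, J. Machchhar, and M. Sohoni. A computational framework for boundary representation of solid sweeps. arXiv:1404.0119, 2014.
2. E. Banerjee, A. K. Bal, D. Basu, S. Chakraborty, D. Chanda, and U. Sarkar. Estimating the volume of a union of convex bodies. arXiv:2611.06364, 2026.
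3. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, second edition. Springer, 2006.
4. G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics*, 190:145–248, 2019.
5. K. Bringmann and T. Friedrich. Approximating the volume of unions and intersections of high-dimensional geometric objects. *Computational Geometry*, 43:601–610, 2010.
6. K. Chandrasekaran, D. Dadush, and S. Vempala. Thin partitions: isoperimetric inequalities and a sampling algorithm for star shaped bodies. In *Symposium on Discrete Algorithms*, 2010.
7. J. Chomicki and P. Z. Revesz. A geometric framework for specifying spatiotemporal objects. In *International Workshop on Temporal Representation and Reasoning*, 1999.
8. M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17, 1991.
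9. C. Fefferman. The multiplier problem for the ball. *Annals of Mathematics*, 94:330–336, 1971.
10. O. Friedland and Y. Yomdin. Doubling coverings of algebraic hypersurfaces. *Pure and Applied Functional Analysis*, 2, 2017.
11. D. Gross-Amblard and M. de Rougemont. Uniform generation in spatial constraint databases and applications. *Journal of Computer and System Sciences*, 72:576–591, 2006.
12. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*, 11:1–50, 1997.
14. R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. In *Symposium on Foundations of Computer Science*, pages 56–64, 1983.
15. N. H. Katz and K. M. Rogers. On the polynomial Wolff axioms. *Geometric and Functional Analysis*, 28:1706–1716, 2018.
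16. P. Lairez, M. Mezzarobba, and M. Safey El Din. Computing the volume of compact semi-algebraic sets. In *International Symposium on Symbolic and Algebraic Computation*, 2019.
17. T. Matsui. NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization*, 9:113–119, 1996.
18. S. S. Vempala and A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622, 2026.
19. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Mathematische Annalen*, 264:495–515, 1983.
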